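\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\VCG}{\mathrm{VCG}}
\newcommand{\MRC}{\mathrm{MRC}}
\newcommand{\BLO}{\mathrm{BLO}}

\title{Core Pricing Collapses to Pay-as-Bid in Thick Random Single-Minded Auctions with Bundles of Three or More Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Core-selecting combinatorial auctions aim to leave bidders as much of their Vickrey--Clarke--Groves (VCG) utility as stability permits. The minimum-revenue-core (MRC) and bidder-leximin-optimal (BLO) rules divide this utility differently. We ask how much there is to divide in a typical auction. We consider single-minded bidders with random bundles of a fixed size $k$, an average of $d$ bids per item, and independent values with a positive Lipschitz density on $[0,1]$. Utilities are computed at truthful bids. For $k=2$, the core retains a constant fraction of the expected VCG utility. For every $k\ge3$, this fraction tends to zero as $d$ grows, uniformly in the number of items. On the scale of VCG utility, every core-selecting rule therefore approaches pay-as-bid. In the same limit, an MRC rule whose reference point ignores the winning bids gives almost every winner exactly zero utility. If moreover $d$ is much larger than the number of items, then with probability close to one every core outcome gives all but a small fraction of the $|W|$ winners only $O(1/|W|)$ of their VCG utility. For these winners the worst-case guarantee of the BLO rule is tight up to a constant.
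\end{abstract}

\section{Introduction}

A combinatorial auction (CA) lets bidders compete for bundles of items. Once an efficient allocation has been chosen, the payment rule decides how much of the surplus the winners keep. Under pay-as-bid they keep nothing of what they report. Under the VCG rule each keeps its marginal contribution, which makes truthful bidding optimal. However, VCG revenue can be so low that the seller would prefer a private deal with some of the bidders.

Core-selecting rules exclude such deals \cite{DR07,DM08}, and their payments lie between VCG and pay-as-bid. Pay-as-bid is itself core-selecting. The case for a more elaborate rule thus rests on the premise that the core leaves a useful part of the VCG utility to the bidders. The MRC rule maximizes this part.

Cheng et al.\ \cite{Cheng23} found that MRC rules gave zero utility to about 30\% of the winners in simulated auctions. They proposed the BLO rule, which guarantees each winner a $1/|W|$ fraction of its VCG utility, where $W$ is the winner set. Their data also show a loss that no selection from the core can repair: the average total utility was 513 under VCG and 174 under MRC. These findings raise three questions. How much utility does the core of a large auction contain? How common are zero-utility winners? Is the fraction $1/|W|$ confined to contrived instances?

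We answer these questions for random single-minded auctions with bundles of $k$ items, $d$ bids per item on average, and independent values with a positive Lipschitz density on $[0,1]$. All utilities are computed at truthful bids. Our contributions are the following.

\begin{itemize}
\item[1.] We identify the bundle size at which core pricing degenerates. For $k\ge3$, the ratio of expected MRC utility to expected VCG utility tends to zero as $d\to\infty$ (Theorem~\ref{thm:collapse}). For $k=2$ it stays above a positive constant (Theorem~\ref{thm:pairs}). For $k\ge3$ it follows that, under every core-selecting rule, shading one's bid beats truthful bidding by an unbounded factor (Corollary~\ref{cor:shade}).
\item[2.] For $k\ge3$, the proportion of winners with exactly zero utility tends to one as $d\to\infty$, under every MRC rule whose reference point ignores the winning bids (Theorem~\ref{thm:zero}).
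\item[3.] For $k\ge3$ and $d$ much larger than the number of items, we find the exact order of an ordinary winner's share. With probability close to one, no core outcome gives more than $O(1/|W|)$ of their VCG utility to more than a small fraction of the winners (Theorem~\ref{thm:share}). The BLO guarantee matches this bound.
\end{itemize}

\section{Related Work}

VCG lies in the core when bidders are substitutes \cite{AM02}. Otherwise a core point must be selected, and proposals include the MRC point nearest to VCG \cite{DC12}, reference rules \cite{EK10}, and water-filling rules \cite{Nia22,Cheng23}. Their equilibria have been studied analytically in small markets \cite{GL16,AB20} and computationally in larger ones \cite{BLS22}. It is well known that the core can retain only a $1/|W|$ fraction of the VCG utility, as when many small bidders narrowly beat one bidder for all items. In our model no bid conflicts with more than $k$ winners, and the values are not tuned.

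Average-case VCG payments were analyzed by Chebolu et al.\ \cite{CFMS09} and by Janson and Sorkin \cite{JS13}. Lemma~\ref{lem:vcg} uses the threshold argument presented in \cite{JS13}, and Theorem~\ref{thm:zero} adapts it to MRC rules. We know of no earlier asymptotic comparison of the core with VCG in this model.

Winner determination in our model is a random hypergraph matching problem. For the random assignment problem, Aldous \cite{Ald01} proved that near-optimal solutions almost coincide with the optimum. For $k\ge3$, Martin, M\'ezard and Rivoire \cite{MMR05} predicted a frozen glassy phase by the non-rigorous cavity method. Their picture of isolated low-cost matchings motivates Lemma~\ref{lem:sep}, which is a first-moment statement of overlap-gap type \cite{Gam21}. Frankston, Kahn, Narayanan and Park \cite{FKNP21} determined the order of the optimal cost, and we use their theorem on spread measures. The idea of probing near-optimal solutions with random perturbations appears in work on isolation \cite{BV06} and on disorder chaos \cite{Cha14}.

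\section{Preliminaries}

Each bidder $e\in N$ wants one bundle, also denoted $e$, and has value $v_e>0$ for it. An \emph{allocation} is a set $A\subseteq N$ of pairwise disjoint bundles. For a vector $x$ we write $x(A)=\sum_{e\in A}x_e$. Let $w(S)$ be the largest value $v(A)$ of an allocation $A\subseteq S$, let $W$ be an optimal allocation, and put
\[
\gap(A)=w(N)-v(A).
\]
A winner who pays $p_e$ has utility $\pi_e=v_e-p_e$. The VCG utility is $\pi_e^{\VCG}=w(N)-w(N\setminus\{e\})$, which is the smallest gap of an allocation without $e$.

\subsection{Core-selecting Payment Rules}

\begin{definition}[Core]
The core $U$ consists of the vectors $\pi\ge0$ that vanish outside $W$ and satisfy
\begin{equation}\label{eq:core}
\pi(W\setminus A)\le\gap(A)\qquad\text{for every allocation }A.
\end{equation}
\end{definition}

This is equivalent to the usual system $\pi\ge0$, $\pi(N\setminus S)\le w(N)-w(S)$ for all $S\subseteq N$. The largest value of $\pi_e$ in the core is $\pi_e^{\VCG}$. We compare the totals
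\[
\Pi^{\MRC}=\max_{\pi\in U}\pi(W),\qquad \Pi^{\VCG}=\pi^{\VCG}(W).
\]

An \emph{MRC rule} selects a core outcome with total utility $\Pi^{\MRC}$. An \emph{MRC reference rule} selects the MRC payment vector at least Euclidean distance from a reference point. This point may depend on the winner set and on the losing bids, but not on the amounts of the winning bids. The rule with zero payments as its reference point is an example. The \emph{BLO rule} selects the core outcome whose utilities, sorted increasingly, are lexicographically largest. By \cite[Theorem 2]{Cheng23},
\begin{equation}\label{eq:blo}
\pi_e^{\BLO}\ge\pi_e^{\VCG}/|W|\qquad\text{for every winner }e.
\end{equation}

\begin{example}\label{ex:grid}
Nine items form a $3\times3$ grid. Three bidders want the rows, with values $8,2,2$, and three want the columns, with value $3$ each. The rows win, and their VCG utilities are $(3,2,2)$. The columns form an allocation of gap $3$ that displaces all winners at once, so $\Pi^{\MRC}=3$. The MRC rule with zero reference payments gives utilities $(3,0,0)$, and the BLO rule gives $(1,1,1)$.
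\end{example}

\subsection{Random Auctions}

Fix $k\ge2$ and a positive Lipschitz probability density $\varphi$ on $[0,1]$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $k$ and $\varphi$ unless stated otherwise.

\begin{definition}[Random auction]
There are $kn$ items, so each item lies in $D=\binom{kn-1}{k-1}$ of the $nD$ bundles of size $k$. Let $2\le d\le D$. Independently for each such bundle, with probability $d/D$ there is a bidder for it, whose value is $d$ times an independent sample from $\varphi$.
\end{definition}

For constant $\varphi$, this is the binomial version of Sandholm's uniform test distribution \cite{San02}. Multiplying values by $d$ only fixes the unit of money. In this unit the average VCG utility of a winner is of order one for large $d$ (Lemma~\ref{lem:vcg}). The optimal allocation is almost surely unique. Note also that $n^{k-1}\le D\le(kn)^{k-1}$, so large $d$ forces large $n$.

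\section{The Core of a Random Auction}

This section states the main results. All proofs are in the appendix.

\subsection{Total Utility}

The first theorem applies to every core outcome, and hence to the MRC and BLO rules alike.

\begin{theorem}\label{thm:collapse}
Let $k\ge3$ and $\nu=1/(12k+12)$. In the random auction:
\begin{itemize}
\item[(a)] There is a set $F\subseteq W$, determined by the bids, such that
\[
\E|F|=O\big(n/\sqrt{\log d}\big)\qquad\text{and}\qquad
\E\max_{\pi\in U}\pi(W\setminus F)=O\big(d^{-1/(8k)}n\big).
\]
\item[(b)] $\E\,\Pi^{\MRC}=O\big((\log d)^{-\nu}\big)\cdot\E\,\Pi^{\VCG}$.
\end{itemize}
\end{theorem}

Thus the expected revenue of any core-selecting rule lies at the pay-as-bid end of the interval between VCG and pay-as-bid, up to a vanishing fraction of its length. Growth of $d$ is necessary. For fixed $d$, a positive proportion of bidders have no competitor, and the core allows all of them to pay nothing. The next theorem shows that $k\ge3$ is necessary as well.

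\begin{theorem}\label{thm:pairs}
In the random auction with $k=2$, we have $\E\,\Pi^{\MRC}=\Omega(\E\,\Pi^{\VCG})$, uniformly in $n$ and $d$.
\end{theorem}

The collapse has a direct consequence for incentives.

\begin{corollary}\label{cor:shade}
Let $k\ge3$ and let $d$ be sufficiently large. There is a constant $x>0$ such that the following holds under every core-selecting rule. Choose a bundle $e$ uniformly at random, condition on its having a bidder, and let all others bid truthfully. The expected utility of bidding $v_e$ is $O((\log d)^{-\nu})$ times that of bidding $\max(v_e-x,0)$.
\end{corollary}

\subsection{Individual Utilities}

A small total could still be spread over all winners, as it is by the BLO rule. Reference rules concentrate it on a few.

\begin{theorem}\label{thm:zero}
In the random auction with $k\ge3$, under any MRC reference rule, the expected number of winners with positive utility is $O((\log d)^{-\nu/2})\cdot\E|W|$.
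\end{theorem}

With more bids, the bound outside the exceptional set becomes independent of the size of the auction. The following theorem includes the case $d=D$, in which every bundle has a bidder, for all large $n$.

\begin{theorem}\label{thm:share}
Let $k\ge3$ and $\gamma\in(0,1)$. There is $B=B(k,\varphi,\gamma)$ such that, whenever $d\ge Bn$, the random auction has the following properties with probability at least $1-\gamma$.
\begin{itemize}
\item[(a)] $|W|=n$, and there is a set $F$ of at most $\gamma n$ winners with $\pi(W\setminus F)\le B$ for every $\pi\in U$.
\item[(b)] For every $\pi\in U$, at least $(1-\gamma)|W|$ winners satisfy $\pi_e\le B\,\pi_e^{\VCG}/|W|$.
\end{itemize}
\end{theorem}

By \eqref{eq:blo}, the BLO rule then gives all but a $\gamma$ fraction of the winners between $1/|W|$ and $B/|W|$ of their VCG utility. No core outcome improves on BLO by more than a factor $B$ for more than a $\gamma$ fraction of the winners.

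\section{The Structure of Near-Optimal Allocations}

The proof of Theorem~\ref{thm:collapse} shows that a random auction contains many alternatives like the columns in Example~\ref{ex:grid}. It has three components: a \textbf{separation lemma}, a \textbf{packing bound}, and a \textbf{tail bound}.

Delete a small random fraction of the bidders and optimize again. Winners who are often displaced by this operation have little core utility, by \eqref{eq:core}. If many winners were rarely displaced, the new optimum would reveal a great deal about which of them had been deleted. There would then be many different near-optimal allocations. The separation lemma makes these allocations far apart, and the packing bound says that there cannot be so many of them. Finally, the tail bound shows that the few exceptional winners hold little utility.

\subsection{Shortfalls and Thresholds}

The \emph{shortfall} of a bundle is $c_e=d-v_e$, with $c_e=d$ if it has no bidder. Let $G(t)=\Pr(c_e<t)$ for $0\le t\le d$. Since $G'(t)=\varphi(1-t/d)/D$, there is a constant $\lambda\ge1$ such that
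\begin{equation}\label{eq:density}
\frac1{\lambda D}\le G'\le\frac\lambda D,\qquad G'\text{ is }\frac{\lambda}{dD}\text{-Lipschitz}.
\end{equation}
For a nonnegative vector $x$ indexed by all bundles, let $C(x)$ be the minimum of $\sum_{e\in M}\min(x_e,d)$ over partitions $M$ of the items into bundles. Then $w(N)=dn-C(c)$, and every allocation satisfies
\begin{equation}\label{eq:cost}
c(A)+d\,(n-|A|)=C(c)+\gap(A).
\end{equation}

\begin{lemma}\label{lem:compare}
We have $\E C(c)=O(n)$. Moreover, let $c'$ have i.i.d.\ nonnegative entries and let $\eta\ge0$.
\begin{itemize}
\item[(a)] If $\Pr(c'_e<t)\le G(t)+\eta t/D$ on $[0,d]$, then $\E C(c')\ge\E C(c)-O(\eta n)$.
\item[(b)] If $\Pr(c'_e<t)\ge G(t)-\eta t/D$ on $[0,d]$ and $\eta\le1/(2\lambda)$, then $\E C(c')\le\E C(c)+O(\eta n)$.
\end{itemize}
\end{lemma}

Write $y_+=\max(y,0)$. The VCG utilities behave like the winners' shortfalls.

\begin{lemma}\label{lem:vcg}
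For all $\tau,x\ge0$,
\[
\E\sum_{e\in W}(\pi_e^{\VCG}-\tau)_+\le\lambda^2\,\E\sum_{e\in W}(c_e-\tau)_+,
\qquad
\E\,|\{e\in W:\pi_e^{\VCG}\le x\}|\le\lambda xn.
\]
In particular, $\E\,\Pi^{\VCG}=O(n)$. For large $d$, the expected number of winners with $\pi_e^{\VCG}>1/(4\lambda)$ is at least $n/2$.
\end{lemma}

\subsection{Separation and Packing}

We measure the distance between allocations by
\[
\dist(A,A')^2=\sum_{e\in A\triangle A'}c_e^2 .
\]
The next lemma says that allocations with few unsold items either almost coincide or are at distance $\Omega(\sqrt n)$. It is the only step that requires $k\ge3$.

\begin{lemma}[Separation]\label{lem:sep}
Let $k\ge3$. There is a constant $K_0$ such that, for all $\delta>0$, $h\ge0$ and integers $1\le s\le2n$, the following event has probability at most $(K_0\sqrt\delta)^s(2n/s)^h$: there are allocations $A,A'$, each leaving at most $h$ items unsold, with $|A\triangle A'|=s$ and $\dist(A,A')^2\le\delta n$.
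\end{lemma}

Many distant near-optimal allocations would let the optimum profit substantially from a small perturbation of the bids. Such a perturbation hardly changes the distribution of the auction, which gives the following bound.

\begin{lemma}[Packing]\label{lem:pack}
Let $0<\varepsilon\le\min(d,n)^{-1/4}$. There is a function $\Psi\ge0$ of the bids, with $\E\Psi=O(\varepsilon n)$, such that for all $g\ge0$ and $\delta>0$, any $J$ allocations with gaps at most $g$ and pairwise distances at least $\sqrt{\delta n}$ satisfy
\[
\log J=O\!\left(\frac{(g+\Psi)^2}{\delta\varepsilon n}\right).
\]
\end{lemma}

\subsection{Winners with Large Shortfalls}

To pass from part (a) of Theorem~\ref{thm:collapse} to part (b), we must rule out that a few winners carry most of the total shortfall. Local exchanges are not available for replacing them. Instead, we release some randomly located winners as well and repartition all the released items.

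\begin{lemma}[Tail]\label{lem:tail}
For $1\le\tau\le n$, we have $\E\sum_{e\in W:\,c_e>\tau}c_e=O(\tau^{-1/(3k+3)}n)$.
\end{lemma}

\section{Conclusion}

In thick random single-minded auctions, the core retains a constant fraction of the VCG utility for bundles of two items and a vanishing fraction for any larger fixed size. In the latter case, the zero-utility outcome observed by Cheng et al.\ becomes the outcome of almost every winner under MRC reference rules. When the number of bids per item far exceeds the number of items, the BLO rule already gives ordinary winners the best possible order of utility.

Several questions remain. The rate in Theorem~\ref{thm:collapse}(b) is slow, and we do not claim that it is tight or that it predicts the figures in \cite{Cheng23}, which come from other distributions. Theorem~\ref{thm:zero} does not cover the VCG-nearest rule, whose reference point depends on winning bids, although Theorems~\ref{thm:collapse} and~\ref{thm:share} do. We also leave open the extension of Theorem~\ref{thm:share} to smaller $d$, bidders with several bundles, and equilibrium bidding.

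\appendix
\section{Proofs}

We use three published results.

\begin{fact}[{\cite[Theorem 1.7]{FKNP21}}]\label{fact:spread}
Let $X$ be a random subset of a finite set, with $|X|\le\ell$ and $\Pr(S\subseteq X)\le q^{|S|}$ for every $S$. Give the elements independent uniform weights in $[0,1]$. The expected minimum weight of a set in the support of $X$ is at most a universal constant times $\ell q$.
\end{fact}

The cited theorem concerns uniform distributions on multisets. Approximating probabilities by rationals gives the form above.

\begin{fact}[Sudakov's inequality \cite{LT91}]\label{fact:sudakov}
If $X_1,\dots,X_J$ are centered and jointly Gaussian, and $\E(X_i-X_j)^2\ge\rho^2$ for $i\ne j$, then $\E\max_jX_j=\Omega(\rho\sqrt{\log J})$.
\end{fact}

\begin{fact}[Matching duality \cite{Edm65,Sch03}]\label{fact:dual}
A perfect matching $M$ of a graph has minimum cost for edge costs $x$ if and only if there are a laminar family $\mathcal L$ of odd vertex sets, containing all singletons, and numbers $z_S$, nonnegative for $|S|>1$, such that:
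\begin{itemize}
\item exactly one edge of $M$ leaves each $S\in\mathcal L$;
\item $\sum_{S\in\mathcal L:\,|f\cap S|=1}z_S\le x_f$ for every edge $f$, with equality on $M$.
\end{itemize}
\end{fact}

We write $(a)_b=a(a-1)\cdots(a-b+1)$ and use $(a)_b\ge(a/\mathrm e)^b$ for integers $0\le b\le a$.

\subsection{Proof of Lemma~\ref{lem:compare}}

A uniformly random partition contains $j$ given disjoint bundles with probability $(k!)^j(n)_j/(kn)_{kj}\le(O(1)/D)^j$. By \eqref{eq:density}, $c_e$ is stochastically dominated by $\lambda D$ times a uniform variable on $[0,1]$. Fact~\ref{fact:spread} gives $\E C(c)=O(n)$.

The function $C$ is monotone, ignores the part of an entry above $d$, and satisfies $C(\rho x)\le\rho C(x)$ for $\rho\ge1$. In case (a), take $\rho=1+\lambda\eta$. For $t\le d$, \eqref{eq:density} gives
\[
\Pr(\rho c'_e<t)\le G(t/\rho)+\frac{\eta t}{\rho D}\le G(t).
\]
Hence $\E C(c)\le\E C(\rho c')\le\rho\,\E C(c')$. In case (b), take $\rho=1/(1-\lambda\eta)$. Then $\Pr(\rho c_e<t)\le G(t)-\eta t/D\le\Pr(c'_e<t)$, so $\E C(c')\le\rho\,\E C(c)$. \qed

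\subsection{Proof of Lemma~\ref{lem:vcg}}

Fix all shortfalls except $c_e$. Let $N_e$ be the set of bidders whose bundles are disjoint from $e$, and put
\begin{equation}\label{eq:theta}
\theta_e=\big(d-w(N\setminus\{e\})+w(N_e)\big)_+\in[0,d].
\end{equation}
Almost surely, $e$ wins exactly when $c_e<\theta_e$, and then $\pi_e^{\VCG}=\theta_e-c_e$. The functions $(\theta_e-t-\tau)_+$ and $(t-\tau)_+$ have the same integral over $0\le t\le\theta_e$. So \eqref{eq:density} gives the first inequality. The event $\theta_e-x\le c_e<\theta_e$ has probability at most $\lambda x/D$, which gives the second.

Taking $\tau=0$ shows that $\E\,\Pi^{\VCG}\le\lambda^2\E C(c)=O(n)$. By \eqref{eq:cost}, $\E|W|\ge n-O(n/d)$, which is at least $3n/4$ for large $d$. Taking $x=1/(4\lambda)$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sep}}

Each item lies in at most two bundles of $A\triangle A'$. An item that lies in exactly one is unsold in $A$ or in $A'$, so there are at most $2h$ such items. The number $u$ of items covered by $A\triangle A'$ therefore satisfies
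\[
ks/2\le u\le\min(ks,\;ks/2+h).
\]
There are at most $ks$ choices of $u$. There are at most $(\mathrm e kn/u)^u\le\mathrm e^{ks}(2n/s)^{ks/2+h}$ choices of the items, and at most $(\mathrm e k^ks^{k-1})^s$ choices of $s$ bundles on them.

By Cauchy--Schwarz, these bundles have total shortfall at most $\sqrt{\delta ns}$. The probability that $s$ given bundles all have bidders and satisfy this bound is at most
\[
\Big(\frac\lambda D\Big)^s\frac{(\delta ns)^{s/2}}{s!}\le\Big(\frac{\lambda\mathrm e\sqrt{\delta n/s}}{n^{k-1}}\Big)^s .
\]
The union bound is thus at most
\[
\Big(O(1)\sqrt\delta\,(s/n)^{(k-3)/2}\Big)^s(2n/s)^h .
\]
Since $k\ge3$ and $s\le2n$, the factor $(s/n)^{(k-3)/2}$ is bounded. \qed

\subsection{Proof of Lemma~\ref{lem:pack}}

Let $\sigma=\sqrt\varepsilon$, let the $\xi_e$ be independent standard Gaussians, and define
\[
\Psi=\E_\xi\max_A\Big(-\sigma\sum_{e\in A}c_e\xi_e-\gap(A)\Big),
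\]
where $A$ ranges over all allocations. Taking $A=W$ shows that $\Psi\ge0$. Restricting the maximum to the given $J$ allocations and applying Fact~\ref{fact:sudakov} gives $\Psi+g=\Omega(\sigma\sqrt{\delta n\log J})$. It remains to bound $\E\Psi$.

Put $\mu_e=\max(1+\sigma\xi_e,1/2)$. Let $c'_e=\mu_ec_e$ for $e\in N$, and $c'_e=d$ otherwise. For every allocation $A$, \eqref{eq:cost} gives
\[
C(c')\le c'(A)+d(n-|A|)\le C(c)+\gap(A)+\sigma\sum_{e\in A}c_e\xi_e+\sum_{e\in N}c_e(-\sigma\xi_e-\tfrac12)_+ .
\]
We have $\E\,c(N)\le nd^2$ and $\E(-\sigma\xi_e-\frac12)_+\le\mathrm e^{-1/(8\varepsilon)}$. Hence
\begin{equation}\label{eq:psi}
\E\Psi\le\E C(c)-\E C(c')+nd^2\mathrm e^{-1/(8\varepsilon)}.
\end{equation}
The last term is $O(\varepsilon n)$, because $d\le(k\min(d,n))^k\le(k\varepsilon^{-4})^k$.

For all real $y$, we have $1/\max(1+y,\frac12)\le1-y+2y^2$ and $|1/\max(1+y,\frac12)-1|\le2|y|$. Therefore $\E(1/\mu_e-1)\le2\varepsilon$ and $\E(1/\mu_e-1)^2\le4\varepsilon$. By \eqref{eq:density}, for $0\le t\le d$ and $x\ge0$,
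\[
G(\min(x,d))\le G(t)+G'(t)(x-t)+\frac{\lambda(x-t)^2}{2dD}.
\]
For $x>d$ this follows from the case $x=d$, since the right side increases for $x\ge t$. Substituting $x=t/\mu_e$ yields
\[
\Pr(c'_e<t)=\E\,G(\min(t/\mu_e,d))\le G(t)+4\lambda\varepsilon t/D.
\]
Lemma~\ref{lem:compare}(a) and \eqref{eq:psi} now give $\E\Psi=O(\varepsilon n)$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

We may assume that $\tau$ is larger than a suitable constant, since $\E C(c)=O(n)$. We may also assume $\tau<d$, since otherwise the sum is empty. Set
\[
\varepsilon=\tau^{-1/(3k+3)},\qquad T=\varepsilon^{-3},\qquad r=\lceil\varepsilon^{3k}n\rceil,\qquad\alpha=(k-\tfrac12)r/n.
\]
Then $T<d$, $T\le r\le2\varepsilon^{3k}n$ and $kr\le n$. Extend $W$ by a fixed rule to a partition $M$ attaining $C(c)$, and let $\Xi=\sum_{e\in M:\,c_e\le\tau}c_e$. It suffices to prove that $\E C(c)-\E\,\Xi=O(\varepsilon n)$.

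\paragraph{Step 1: releasing some bundles.}
Generate $c$ from two independent copies $c^0,c^1$. Mark each bundle independently with probability $\alpha$, and use $c^1$ on marked bundles and $c^0$ on the others. The marks are independent of $c$, and hence of $M$. Let $\Gamma$ be the set of marked bundles with $c^1_e\le T$. It is independent of $c^0$, and its distribution is invariant under permutations of the items.

Let $\mathcal G$ be the event that
\begin{itemize}
\item[(i)] $|\Gamma|\le2\lambda\alpha Tn$;
\item[(ii)] $|M\cap\Gamma|\ge(k-1)r$;
\item[(iii)] at most $kr$ bundles of $M$ are marked or have $c_e>\tau$.
\end{itemize}
The variable $|\Gamma|$ is binomial with mean at most $\lambda\alpha Tn$. So (i) fails with probability $O(1/r)$, by Chebyshev's inequality.

By Markov's inequality, $C(c)\le Tn/(4k)$ with probability $1-O(1/T)$. For such $c$, at most $n/(4k)$ bundles of $M$ have $c_e>T$, and at most $r/4$ have $c_e>\tau$. Given such $c$, the variable $|M\cap\Gamma|$ is binomial with mean at least $(k-\frac34)r$. The number of marked bundles of $M$ is binomial with mean $(k-\frac12)r$. Both have variance at most $kr$, so (ii) and (iii) fail with probability $O(1/r)$. Altogether, $\Pr(\mathcal G)=1-O(\varepsilon^3)$.

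On $\mathcal G$, choose by a fixed rule $Y\subseteq M\cap\Gamma$ with $|Y|=(k-1)r$, and $Z\subseteq M\setminus Y$ with $|Z|=r$, so that $Y\cup Z$ contains all bundles counted in (iii). The remainder $M_0=M\setminus(Y\cup Z)$ satisfies $c^0(M_0)\le\Xi$.

Write $V(\cdot)$ for the set of items covered by a family of bundles. Let $X$ be a uniformly random partition of $V(Y)\cup V(Z)$ into $kr$ bundles, each with one item from $V(Z)$ and $k-1$ items from $V(Y)$. Then $M_0\cup X$ partitions all items.

\paragraph{Step 2: the replacement is spread.}
Fix $c^0$ and a set $S$ of $j\ge1$ disjoint bundles. If $\mathcal G$ holds and $S\subseteq X$, then each bundle of $S$ has $k-1$ items in $V(Y)\subseteq V(\Gamma)$. There are $k^j$ ways to specify these items. By symmetry, the probability that (i) holds and $(k-1)j$ specified items lie in $V(\Gamma)$ is at most $(2\lambda\alpha T)^{(k-1)j}$. Given $c^0$, $c^1$ and the marks, the probability of $S\subseteq X$ is either zero or
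\[
\frac{((k-1)!)^j}{(k(k-1)r)_{(k-1)j}}\le\big(O(1)/r\big)^{(k-1)j}.
\]
Since $\alpha/r=O(1/n)$, we obtain
\begin{equation}\label{eq:spread}
\Pr(\mathcal G,\ S\subseteq X\mid c^0)\le\big(O(T^{k-1})/D\big)^{|S|}.
\end{equation}
If $S$ contains two intersecting bundles, the left side is zero.

Call $c^0$ \emph{good} if $\Pr(\mathcal G\mid c^0)\ge1-\varepsilon/4$. By Markov's inequality, $c^0$ is good with probability $1-O(\varepsilon^2)$. The event $\Xi\le(1+\varepsilon)\E[\Xi\mid c^0]$ has conditional probability at least $\varepsilon/2$, again by Markov's inequality. For good $c^0$, its intersection with $\mathcal G$ has conditional probability at least $\varepsilon/4$.

Condition on this intersection. By \eqref{eq:spread}, the resulting distribution of $X$ satisfies the hypothesis of Fact~\ref{fact:spread} with $\ell=kr$ and $q=O(T^{k-1}/(\varepsilon D))$. Every set in its support extends to a partition by adding bundles of total $c^0$-shortfall at most $(1+\varepsilon)\E[\Xi\mid c^0]$.

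\paragraph{Step 3: adding fresh bids.}
Let the $u_e$ be new independent uniform variables on $[0,1]$, and put $c'_e=\min(c^0_e,Du_e/\varepsilon)$. For good $c^0$, Fact~\ref{fact:spread} gives
\[
\E[C(c')\mid c^0]\le(1+\varepsilon)\E[\Xi\mid c^0]+O(rT^{k-1}/\varepsilon^2)=(1+\varepsilon)\E[\Xi\mid c^0]+O(\varepsilon n).
\]
For any other $c^0$, Fact~\ref{fact:spread} applied to a uniformly random partition gives $\E[C(c')\mid c^0]=O(n/\varepsilon)$. Since $\E\,\Xi=O(n)$, it follows that $\E C(c')\le\E\,\Xi+O(\varepsilon n)$.

On the other hand, $\Pr(c'_e<t)\le G(t)+\varepsilon t/D$. Lemma~\ref{lem:compare}(a) gives $\E C(c)\le\E C(c')+O(\varepsilon n)$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:collapse}}

For bounded $d$, take $F=W$ and use $\Pi^{\MRC}\le\Pi^{\VCG}$. So assume that $d$ is large, and set $\varepsilon=\min(d,n)^{-1/4}$. Then $\varepsilon=O(d^{-1/(4k)})$ and $\log(1/\varepsilon)=\Omega(\log d)$.

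\paragraph{Step 1: the exceptional set.}
Let $R$ contain each bidder independently with probability $\varepsilon$, and let $A_R$ be the optimal allocation of $N\setminus R$. Define the following functions of the bids:
\[
L=\E_R\gap(A_R),\qquad F=\{e\in W:\ {\Pr}_R(e\notin A_R)\le\sqrt\varepsilon\}.
\]
Deleting $R$ replaces $G$ by $(1-\varepsilon)G$. Lemma~\ref{lem:compare}(b), with $\eta=\lambda\varepsilon$, therefore gives $\E L=O(\varepsilon n)$. Apply \eqref{eq:core} to $A_R$ and average over $R$. This yields
\begin{equation}\label{eq:outside}
\pi(W\setminus F)\le L/\sqrt\varepsilon\qquad\text{for every }\pi\in U,
\end{equation}
which proves the second bound in (a).

\paragraph{Step 2: separation.}
Choose the constant $\delta$ so that $K_0\sqrt\delta=1/4$, and let $h=k\varepsilon^3n$. For $\varepsilon^2n\le s\le2n$, we have $(2n/s)^h\le(2/\varepsilon^2)^{k\varepsilon s}\le2^s$. The probabilities in Lemma~\ref{lem:sep} for these $s$ thus sum to at most $2^{1-\varepsilon^2n}$. This is $O(\varepsilon)$, as $n\ge\varepsilon^{-4}$.

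Also, $C(c)+4L\le n/\varepsilon$ with probability $1-O(\varepsilon)$. In that case, \eqref{eq:cost} and $d\ge\varepsilon^{-4}$ show that every allocation of gap at most $4L$ leaves at most $h$ items unsold. Hence, with probability $1-O(\varepsilon)$, all allocations $A,A'$ of gap at most $4L$ satisfy
\begin{equation}\label{eq:separated}
|A\triangle A'|\ge\varepsilon^2n\quad\Longrightarrow\quad\dist(A,A')^2>\delta n.
\end{equation}

\paragraph{Step 3: counting allocations.}
Fix bids for which \eqref{eq:separated} holds and $f:=|F|\ge4\varepsilon n$. Call $R$ \emph{typical} if
\[
\gap(A_R)\le4L,\qquad|F\setminus A_R|\le4\sqrt\varepsilon f,\qquad|R\cap F|\ge\varepsilon f/2.
\]
Each condition fails with probability at most $1/4$. For the first two this is Markov's inequality. For the third it is Chebyshev's inequality, since $\varepsilon f\ge4\varepsilon^{-2}$. So $R$ is typical with probability at least $1/4$.

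Among the allocations $A_R$ with $R$ typical, choose a maximal family $A^1,\dots,A^J$ whose pairwise symmetric differences have size at least $\varepsilon^2n$. For each typical $R$, there is then a $j$ with $|A_R\triangle A^j|<\varepsilon^2n\le\varepsilon f/4$. Since $R\cap A^j\subseteq A^j\setminus A_R$, the set $R$ contains at least $\varepsilon f/4$ elements of $F\setminus A^j$.

For a fixed $j$, the variable $|R\cap(F\setminus A^j)|$ is binomial with mean at most $4\varepsilon^{3/2}f$. The Chernoff bound and a union bound give
\[
\tfrac14\le J\,(16\mathrm e\sqrt\varepsilon)^{\varepsilon f/4}.
\]
Thus $\log J=\Omega(\varepsilon f\log(1/\varepsilon))$. On the other hand, \eqref{eq:separated} and Lemma~\ref{lem:pack} give $\log J=O((L+\Psi)^2/(\varepsilon n))$. Since $f\le n$,
\[
\frac fn\le\sqrt{\frac fn}=O\!\left(\frac{L+\Psi}{\varepsilon n\sqrt{\log(1/\varepsilon)}}\right).
\]
The bids excluded at the start of this step contribute $O(\varepsilon)$ to $\E|F|/n$. As $\E(L+\Psi)=O(\varepsilon n)$, we obtain $\E|F|=O(n/\sqrt{\log d})$. This proves (a).

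\paragraph{Step 4: total utility.}
Let $\tau=(\log d)^{1/4}$, which lies in $[1,n]$ for large $d$. By \eqref{eq:outside} and $\pi_e\le\pi_e^{\VCG}$,
\[
\Pi^{\MRC}\le L/\sqrt\varepsilon+\tau|F|+\sum_{e\in W}(\pi_e^{\VCG}-\tau)_+ .
\]
Part (a) and Lemmas~\ref{lem:vcg} and~\ref{lem:tail} bound the expectation by
\[
O\big(\sqrt\varepsilon+(\log d)^{-1/4}+\tau^{-1/(3k+3)}\big)\,n=O\big((\log d)^{-\nu}\big)\,n .
\]
Since $\E\,\Pi^{\VCG}=\Omega(n)$ by Lemma~\ref{lem:vcg}, this proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:pairs}}

We always have $\Pi^{\MRC}\ge\Pi^{\VCG}/n$, so we may assume that $n$ is large. By Lemma~\ref{lem:vcg}, it suffices to show that $\E\,\Pi^{\MRC}=\Omega(n)$.

Let $H$ denote the auction and let $\pi^*$ be an MRC outcome of $H$. Fix a pair $e=\{a,b\}$, and obtain $H'$ by deleting $a$, $b$ and all bids containing either. Suppose that $e$ wins in $H$. Applying \eqref{eq:core} to allocations containing $e$ shows that the restriction of $\pi^*$ lies in the core of $H'$. Therefore
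\begin{equation}\label{eq:marginal}
\pi_e^*\ge\Pi^{\MRC}(H)-\Pi^{\MRC}(H').
\end{equation}
Put $\beta=1/(200\lambda)$. We show that, with probability $\Omega(1/D)$, the pair $e$ wins and the right side of \eqref{eq:marginal} is at least $\beta$. Summing over the $nD$ pairs then proves the theorem.

\paragraph{Step 1: three likely properties.}
For a large constant $\Lambda$, the auction $H'$ has the following properties with probability at least $1/2$.
\begin{itemize}
\item[(i)] At most $n/10$ pairs $f$ have $c_f<2\beta$.
\item[(ii)] Each item lies in at most $n/5$ pairs $f$ with $G(c_f)>15/16$.
\item[(iii)] Let $x$ assign integers in $[0,d]$ to the items, with sum $t\ge\Lambda n$. Let $P,Q$ be disjoint sets of items with $x(P)|Q|\ge nt/16$. Then more than $n$ pairs $\{i,j\}$ with $i\in P$ and $j\in Q$ have $c_{ij}<x_i$.
\end{itemize}
Property (i) fails with probability at most $1/10$, by Markov's inequality. Each count in (ii) is binomial with mean at most $n/8$, so (ii) fails with probability $o(1)$. In (iii), the count is a sum of independent indicators with mean at least $t/(32\lambda)\ge2n$. It is at most $n$ with probability at most $\mathrm e^{-t/(256\lambda)}$. The union bound
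\[
\sum_{t\ge\Lambda n}\binom{t+2n}{2n}3^{2n}\mathrm e^{-t/(256\lambda)}
\]
is $o(1)$ when $\Lambda$ is large enough. From now on, fix $H'$ with these properties.

\paragraph{Step 2: a bounded dual solution.}
Let $W'$ be the winner set of $H'$, let $\pi'$ be an MRC outcome of $H'$, and put $c'=c+\pi'\le d$. Extend $W'$ to a perfect matching $M'$ of the $2n-2$ items. The added pairs have no bidders. By \eqref{eq:core}, $M'$ has minimum cost for $c'$. Take $\mathcal L$ and $z$ from Fact~\ref{fact:dual}.

Replace every set with more than $n-1$ items by its complement, adding the weights of equal sets. This preserves the cuts, the odd sizes and laminarity. Call the maximal sets \emph{blocks}, and put $y_i=\sum_{S\ni i}z_S$. Then
\begin{equation}\label{eq:potentials}
y_i+y_j\ge c'_{ij}\ \text{ for }\{i,j\}\in M',\qquad
y_i+y_j\le c'_{ij}\ \text{ for }i,j\text{ in different blocks}.
\end{equation}

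Call an item $j$ \emph{high} if $y_j\ge\beta$. At least $(n-2)/2$ pairs of $M'$ lie entirely outside any given block. By (i) and \eqref{eq:potentials}, at least $n/4$ high items lie outside that block. If $j$ is high, lies outside the block of $i$, and $\{i,j\}\notin M'$, then
\begin{equation}\label{eq:high}
c_{ij}\ge y_i+\beta.
\end{equation}
Each $i$ has more than $n/5$ such partners. Hence $y_i+\beta\le d$, and (ii) gives $G((y_i+\beta)_+)\le15/16$.

Let $x_i=\lfloor(y_i)_+\rfloor$ and $t=\sum_ix_i$. Color the blocks red or blue independently and uniformly. Let $P$ be the set of red items and $Q$ the set of high blue items. The expectation of $x(P)|Q|$ is at least $nt/16$, so some coloring attains this bound. By \eqref{eq:high}, only pairs of $M'$ can be counted in (iii), and there are fewer than $n$ of them. Thus $t<\Lambda n$, and $\sum_i(y_i)_+\le(\Lambda+2)n$.

\paragraph{Step 3: inserting the pair.}
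The shortfalls of pairs containing $a$ or $b$ are independent of $H'$. Consider the event that $c_e<\beta$ and that $c_{ai},c_{bi}\ge y_i+\beta$ for all items $i$ of $H'$. Since $1-u\ge\mathrm e^{-3u}$ on $[0,15/16]$, its probability is at least
\[
\frac\beta{\lambda D}\exp\Big(-\frac{6\lambda}D\sum_i(y_i+\beta)_+\Big)=\Omega(1/D).
\]
On this event, set $c'_e=2\beta$, keep $c'=c$ on the other new pairs, and put $z_{\{a\}}=z_{\{b\}}=\beta$. By Fact~\ref{fact:dual}, $M'\cup\{e\}$ has minimum cost for $c'$.

Extend $\pi'$ to $\pi$ by $\pi_e=2\beta-c_e\ge\beta$, and write $W^*=W'\cup\{e\}$. Minimality of $M'\cup\{e\}$ gives
\[
v(W^*)-v(A)\ge\pi(W^*\setminus A)\ge0\qquad\text{for every allocation }A\text{ of }H.
\]
So $W^*$ is the winner set of $H$, and $\pi$ is in its core. Hence $\Pi^{\MRC}(H)\ge\Pi^{\MRC}(H')+\beta$, as required. \qed

\subsection{Proof of Corollary~\ref{cor:shade}}

Take $x=1/(4\lambda)$. A bidder with $\pi_e^{\VCG}>x$ still wins after lowering its bid by $x$. It pays at most its bid, so its utility is at least $x$. By Lemma~\ref{lem:vcg}, the expected utilities of these unilateral deviations sum to at least $xn/2$ over all bundles. The expected truthful utilities sum to at most $\E\,\Pi^{\MRC}=O((\log d)^{-\nu}n)$. \qed

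\subsection{Proof of Theorem~\ref{thm:zero}}

Fix all shortfalls except $c_e$. We claim that there is a number $t_e\in[0,d]$, not depending on $c_e$, such that the rule gives $\pi_e=(t_e-c_e)_+$ almost surely. If $\theta_e=0$ in \eqref{eq:theta}, take $t_e=0$.

Otherwise, the winner set and the reference point are constant on the range $c_e<\theta_e$. In terms of payments, the core is given by
\[
p_i\le v_i\quad(i\in W),\qquad p(W\setminus A)\ge v(A\setminus W)\quad(A\text{ an allocation}).
\]
These constraints imply $p\ge0$, and only $p_e\le v_e$ involves $v_e$. Drop that constraint. Let $\bar p$ be the unique point of the resulting polyhedron that minimizes first revenue and then distance to the reference point.

If $\bar p_e\le v_e$, the rule selects $\bar p$. If $\bar p_e>v_e$, the selected point has $p_e=v_e$. Otherwise, a short step toward $\bar p$ would stay in the core and would either lower the revenue, or preserve it and lower the distance. Thus $\pi_e=(d-\bar p_e-c_e)_+$ whenever $e$ wins.

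The constraint for the optimal allocation of $N\setminus\{e\}$, together with $\bar p_i\le v_i$ for $i\ne e$, gives $\bar p_e\ge d-\theta_e$. So the formula also holds when $e$ does not win. The claim follows with $t_e=(d-\bar p_e)_+$.

By \eqref{eq:density}, $\Pr(\pi_e>0)\le\lambda\,\E t_e/D$ and $\E\pi_e\ge\E t_e^2/(2\lambda D)$. Cauchy--Schwarz over the $nD$ bundles gives
\[
\E\,|\{e:\pi_e>0\}|\le\lambda\sqrt{2\lambda n\,\E\,\Pi^{\MRC}}=O\big((\log d)^{-\nu/2}n\big).
\]
For large $d$ we have $\E|W|\ge n/2$, and for bounded $d$ the theorem is trivial. \qed

\subsection{Proof of Theorem~\ref{thm:share}}

Apply Lemma~\ref{lem:pack} with $\varepsilon=1/n$, so that $\E\Psi=O(1)$. By Lemmas~\ref{lem:compare} and~\ref{lem:vcg} and Markov's inequality, there is $K=K(k,\varphi,\gamma)\ge1$ such that, with probability at least $1-\gamma/2$:
\begin{itemize}
\item $C(c)\le Kn$ and $\Psi\le K$;
\item the set $F=\{e\in W:\pi_e^{\VCG}>K\}$ has at most $\gamma n/3$ elements;
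\item at most $\gamma n/3$ winners have $\pi_e^{\VCG}<1/K$.
\end{itemize}
Choose $\delta>0$ with $\sum_{s\ge1}(K_0\sqrt\delta)^s\le\gamma/2$. By Lemma~\ref{lem:sep} with $h=0$, with probability at least $1-\gamma/2$, any two distinct allocations that sell all items are at distance greater than $\sqrt{\delta n}$. Assume that all these events hold.

If $d>2Kn$, then by \eqref{eq:cost} every allocation of gap at most $K$ sells all items. In particular, $|W|=n$. By Lemma~\ref{lem:pack}, the number of such allocations is at most a constant $J_0=\exp(O(K^2/\delta))$. Every winner outside $F$ is missing from at least one of them. Adding their core constraints gives
\[
\pi(W\setminus F)\le J_0K\qquad\text{for every }\pi\in U.
\]

For a given $\pi\in U$, at most $\gamma n/3$ winners outside $F$ can have $\pi_e>3J_0K/(\gamma n)$. Discard these winners, those in $F$, and those with $\pi_e^{\VCG}<1/K$. At least $(1-\gamma)n$ winners remain, and each satisfies
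\[
\pi_e\le\frac{3J_0K^2}{\gamma}\cdot\frac{\pi_e^{\VCG}}{|W|}.
\]
Both parts follow with $B=3J_0K^2/\gamma$, which exceeds $2K$. \qed

\begin{thebibliography}{99}
\small
\bibitem{Ald01} D.~Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures \& Algorithms}, 18, 2001.
\bibitem{AB20} L.~Ausubel and O.~Baranov. Core-selecting auctions with incomplete information. \emph{International Journal of Game Theory}, 49, 2020.
\bibitem{AM02} L.~Ausubel and P.~Milgrom. Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics}, 1, 2002.
\bibitem{BV06} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35, 2006.
\bibitem{BLS22} B.~B\"unz, B.~Lubin, and S.~Seuken. Designing core-selecting payment rules: A computational search approach. \emph{Information Systems Research}, 33, 2022.
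\bibitem{Cha14} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{CFMS09} P.~Chebolu, A.~Frieze, P.~Melsted, and G.~Sorkin. Average-case analyses of Vickrey costs. In \emph{APPROX-RANDOM}, 2009.
\bibitem{Cheng23} H.~Cheng, S.~Kong, Y.~Deng, C.~Liu, X.~Wu, B.~An, and C.~Wang. Exploring leximin principle for fair core-selecting combinatorial auctions: Payment rule design and implementation. arXiv:2312.06443, 2023.
\bibitem{DC12} R.~Day and P.~Cramton. Quadratic core-selecting payment rules for combinatorial auctions. \emph{Operations Research}, 60, 2012.
\bibitem{DM08} R.~Day and P.~Milgrom. Core-selecting package auctions. \emph{International Journal of Game Theory}, 36, 2008.
\bibitem{DR07} R.~Day and S.~Raghavan. Fair payments for efficient allocations in public sector combinatorial auctions. \emph{Management Science}, 53, 2007.
\bibitem{Edm65} J.~Edmonds. Maximum matching and a polyhedron with 0,1-vertices. \emph{Journal of Research of the National Bureau of Standards}, 69B, 1965.
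\bibitem{EK10} A.~Erdil and P.~Klemperer. A new payment rule for core-selecting package auctions. \emph{Journal of the European Economic Association}, 8, 2010.
\bibitem{FKNP21} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Annals of Mathematics}, 194, 2021. Numbering follows arXiv:1910.13433.
\bibitem{Gam21} D.~Gamarnik. The overlap gap property: A topological barrier to optimizing over random structures. \emph{PNAS}, 118, 2021.
\bibitem{GL16} J.~Goeree and Y.~Lien. On the impossibility of core-selecting auctions. \emph{Theoretical Economics}, 11, 2016.
\bibitem{JS13} S.~Janson and G.~Sorkin. VCG auction mechanism cost expectations and variances. arXiv:1310.1777, 2013.
\bibitem{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{MMR05} O.~Martin, M.~M\'ezard, and O.~Rivoire. Random multi-index matching problems. arXiv:cond-mat/0507180, 2005.
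\bibitem{Nia22} R.~Niazadeh, J.~Hartline, N.~Immorlica, M.~R. Khani, and B.~Lucier. Fast core pricing for rich advertising auctions. \emph{Operations Research}, 70, 2022.
\bibitem{San02} T.~Sandholm. Algorithm for optimal winner determination in combinatorial auctions. \emph{Artificial Intelligence}, 135, 2002.
\bibitem{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\end{thebibliography}

\end{document}
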